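# Exponential Decay Rates of the Singular Values of Jacobi Weighted Histopolation Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $N\times N$ Jacobi weighted histopolation matrices with parameters $\alpha,\beta>-1$ on meshes $x_i=g(i/N)$. Guessab, Nudo and Serra-Capizzano identified their singular value symbol when $g\in C^3$ has positive derivative in $(0,1)$. Except for the cosine mesh, this symbol vanishes on a set of positive measure, so it leaves the size of a positive fraction of the singular values undetermined. We first extend their theorem to every continuous strictly increasing $g$. We then prove that $N^{-1}\log\sigma_k\to-\Lambda(t)$ as $k/N\to t$, where $\Lambda(t)\in[0,\infty]$ is given by a logarithmic energy problem with a total variation constraint. This holds for all $t\in(0,1]$ if $g'>0$ almost everywhere, and for all but at most one such $t$ in general. The exponential growth rate of the condition number is the oscillation of the logarithmic potential of the mesh. In particular, the condition number grows algebraically for the cosine mesh and at least exponentially for every other $g$.

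## 1. Introduction

Histopolation recovers a polynomial from its averages over the cells of a mesh. The sensitivity of this reconstruction is governed by the singular values of the matrix that maps coefficients to averages. In the unweighted case, Bruni Bruno and Serra-Capizzano [3] proved exponential ill-conditioning for the monomial basis, and bounded conditioning for a Chebyshev basis on suitable segments.

For Jacobi weights, Guessab, Nudo and Serra-Capizzano began the spectral analysis in [2]. In [1] they considered meshes $x_i=g(i/N)$ with $g\in C^3([0,1])$ and $g'>0$ on $(0,1)$. They proved that the Gram matrices $H_NH_N^\top$ form a generalized locally Toeplitz (GLT) sequence with an explicit symbol. The zero set of the symbol has normalized measure $\mu_0$, which is positive unless $g(y)=-\cos(\pi y)$. Thus about $\mu_0N$ singular values tend to zero, at a speed that the symbol does not reveal. On numerical evidence, they suggested that the condition number grows exponentially when $\mu_0>0$ and algebraically when $\mu_0=0$, and they left the proof open.

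We strengthen the main theorem of [1] in three ways, assuming only that $g$ is continuous and strictly increasing.

- The GLT and singular value distributions hold without any smoothness of $g$.
- We determine the exponential rate of the singular value of index $k\sim tN$ for every $t\in(0,1]$, with at most one exception. There is no exception for the meshes of [1]. The proportion of exponentially small singular values is exactly $\mu_0$.
- We determine the exponential rate, possibly infinite, of the condition number. If $g^{-1}$ is Hölder continuous, we determine the condition number up to a power of $N$.

The second item is the principal contribution. The closest earlier result on conditioning is due to Shah and Urschel [4, Theorem 1.5]. For nodal Vandermonde-like matrices, under regularity assumptions that include a Hölder continuous potential, they express the rate of the condition number as the range of a logarithmic potential. Our third item is the counterpart for weighted averages and uses Lagrange polynomials as they do. Their theorem does not address the intermediate singular values.

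The full exponential profile of the small eigenvalues was found by Slepian [5] for the prolate matrix, and by Finski [6] for Toeplitz operators and matrices whose fixed symbol vanishes on part of its domain. Here the cells cover the whole interval, and small singular values arise where the cells are too sparse. This leads to an upper constraint on a measure, an idea due to Rakhmanov [7] and developed by Dragnev and Saff [8]. We also use the truncation and quantile arguments familiar from large deviations for random matrices [9].

Section 2 fixes the notation and states the main result. Sections 3 and 4 establish the symbol. Section 5 treats the energy problem, Section 6 relates it to products of singular values, and Section 7 completes the proof with the smallest singular value. Examples and conclusions follow in Sections 8 and 9.

## 2. The histopolation matrices and the main result

Let $\alpha,\beta>-1$ and $\omega(x)=(1-x)^\alpha(1+x)^\beta$. Throughout, we assume that
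$$
g:[0,1]\to[-1,1]\ \text{ is continuous and strictly increasing},\qquad g(0)=-1,\quad g(1)=1. \tag{2.1}
$$
Put $x_i=g(i/N)$, $s_i=[x_{i-1},x_i]$ and $h_i=x_i-x_{i-1}$. By uniform continuity, $\max_ih_i\to0$. The histopolation matrix is
$$
[H_N]_{i,j}=\frac1{h_i}\int_{s_i}P_{j-1}^{(\alpha+1,\beta+1)}(x)\,\omega(x)\,dx,\qquad i,j=1,\dots,N.
$$
It is nonsingular, since a polynomial whose $N$ averages vanish has a zero inside every cell. Singular values are ordered decreasingly, and $\operatorname{cond}(H_N)=\sigma_1(H_N)/\sigma_N(H_N)$. Positive constants $c,C$ are independent of $N$ and of all indices.

The function $\vartheta=\arccos g$ is monotone, so $q=-\vartheta'\in[0,\infty)$ exists almost everywhere. Let $\chi(t)=\sin t/t$, with $\chi(0)=1$, and
$$
A(\theta)=\frac{2^{\alpha+\beta}}{\sqrt\pi}\Big(\sin\frac\theta2\Big)^{\alpha-3/2}\Big(\cos\frac\theta2\Big)^{\beta-3/2}.
$$
The symbol of [1] then makes sense for almost every $(y,\theta)\in[0,1]\times[-\pi,\pi]$:
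$$
\kappa(y,\theta)=\frac\pi2A(\vartheta(y))^2\sum_{\substack{k\in\mathbb Z\\0<|\theta+2k\pi|<q(y)}}\frac{\chi\big((\theta+2k\pi)/2\big)^2}{|\theta+2k\pi|}. \tag{2.2}
$$
Up to a null set, it is positive exactly where $|\theta|<q(y)$. This region has normalized measure
$$
\rho=1-\mu_0=\int_0^1\min\{1,q(y)/\pi\}\,dy .
$$

For a finite positive measure $\mu$ on $[-1,1]$, let $|\mu|$ be its mass, and set
$$
U^\mu(x)=\int\log\frac1{|x-y|}\,d\mu(y),\qquad I(\mu)=\int U^\mu d\mu,\qquad \operatorname{osc}U^\mu=\sup_{[-1,1]}U^\mu-\inf_{[-1,1]}U^\mu .
$$
Let $\gamma$ be the arcsine measure $dx/(\pi\sqrt{1-x^2})$. It satisfies $U^\gamma=\log2$ on $[-1,1]$ and is the unique probability measure of least energy.

Let $\nu$ be the image of Lebesgue measure under $g$. It has no atoms, has full support, and satisfies $\nu(s_i)=1/N$. Writing $\mu\wedge\nu$ for the largest measure below both $\mu$ and $\nu$, we define, for $0\le t\le1$,
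$$
\mathcal M_t=\{\mu:\ |\mu|=1,\ |\mu\wedge\nu|\ge t\},\qquad E(t)=\inf_{\mu\in\mathcal M_t}I(\mu)-\log2 . \tag{2.3}
$$
Thus $\mathcal M_t$ consists of the probability measures obtained from $\nu$ by relocating mass at most $1-t$. When $E(t)<\infty$, there is a unique minimizer $\nu_t$ (Lemma 5.1). We set
$$
\Lambda(t)=\begin{cases}\operatorname{osc}U^{\nu_t},&E(t)<\infty,\\ +\infty,&E(t)=\infty,\end{cases}
\qquad\qquad t_*=\sup\{t:\ E(t)<\infty\}.
$$
Note that $\Lambda(1)=\operatorname{osc}U^\nu$ in both cases. Lemma 5.1 shows that $t_*=1$ if $g'>0$ almost everywhere, which covers all meshes of [1].

We write $\{A_N\}\sim_\sigma f$ if, for every $F\in C_c(\mathbb R)$,
$$
\frac1N\sum_{j=1}^NF(\sigma_j(A_N))\to\frac1{2\pi}\int_0^1\!\int_{-\pi}^\pi F(|f(y,\theta)|)\,d\theta\,dy .
$$

**Theorem 2.1.** *Let $\alpha,\beta>-1$ and let $g$ satisfy (2.1).*

*(i) We have $\{H_NH_N^\top\}\sim_{\rm GLT}\kappa$ and $\{H_N\}\sim_\sigma\sqrt\kappa$.*

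*(ii) Let $k_N/N\to t\in(0,1]$, and assume that $t\ne t_*$ if $t_*<1$. Then*
$$
\lim_{N\to\infty}\frac1N\log\sigma_{k_N}(H_N)=-\Lambda(t). \tag{2.4}
$$
*Moreover, $\Lambda(t)>0$ if and only if $t>\rho$. If $U^\nu$ is bounded on $[-1,1]$, then $\Lambda$ is finite and continuous on $[0,1]$, and*
$$
\sigma_k(H_N)=\exp\big(-N\Lambda(k/N)+o(N)\big)\quad\text{uniformly for }1\le k\le N. \tag{2.5}
$$

*(iii) We have $N^{-1}\log\operatorname{cond}(H_N)\to\operatorname{osc}U^\nu\in[0,\infty]$. If $g^{-1}$ is Hölder continuous, then*
$$
\log\operatorname{cond}(H_N)=N\operatorname{osc}U^\nu+O(\log N). \tag{2.6}
$$

The rates in (ii) and (iii) do not depend on $\alpha$ and $\beta$. Before proving the theorem, we derive the dichotomy suggested in [1].

**Corollary 2.2.** *Under the assumptions of Theorem 2.1, the following hold.*

*(a) For $0<t<\rho$, the numbers $\sigma_{\lceil tN\rceil}(H_N)$ stay in a compact subset of $(0,\infty)$. For $\rho<t\le1$, they are at most $e^{-cN}$ for large $N$, with $c=c(t)>0$.*

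*(b) If $g(y)=-\cos(\pi y)$, then $c\sqrt N\le\operatorname{cond}(H_N)\le N^C$ for $N\ge2$. For every other $g$, we have $\operatorname{cond}(H_N)\ge e^{cN}$ for large $N$.*

*Proof.* The first assertion of (a) follows from (i), because $\kappa$ is finite almost everywhere and positive on a set of normalized measure $\rho$. For the second, apply (2.4) at a point of $(\rho,t)\setminus\{t_*\}$.

We have $\operatorname{osc}U^\nu=0$ exactly when $\nu=\gamma$, that is, for the cosine mesh. For this mesh $g^{-1}$ is Hölder continuous. Hence (iii) gives everything in (b) except the bound $c\sqrt N$. That bound holds because the first column of $H_N$ has norm at least $c\sqrt N$, while $\sigma_N(H_N)=O(1)$ by (i). ∎

## 3. Asymptotic representation

Sections 3 and 4 follow the scheme of [1]. The new points are that derivatives exist only almost everywhere, and that $q$ may vanish on a set of positive measure.

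Let $\tau_i$ be the midpoint of the angular cell $[\vartheta(i/N),\vartheta((i-1)/N)]$, and let $d_i/N$ be its length. Suppose that $\vartheta$ is differentiable at $y\in(0,1)$, and put $i=\lceil Ny\rceil$. For fixed $r\in\mathbb Z$, the definition of the derivative gives
$$
\tau_{i-r}\to\vartheta(y),\qquad d_{i-r}\to q(y),\qquad N(\tau_{i-r}-\tau_i)\to r\,q(y). \tag{3.1}
$$
Fix $\varepsilon\in(0,1/2)$ and put $\phi(\theta)=\frac{\alpha+\beta+1}2\theta-\frac{2\alpha+3}4\pi$. Define
$$
[Q_N]_{i,j}=j^{-1/2}A(\tau_i)\,\chi\Big(\frac{jd_i}{2N}\Big)\cos\big(j\tau_i+\phi(\tau_i)\big)
\quad\text{if }\ \varepsilon\le\frac iN\le1-\varepsilon,\quad \frac jN\ge\varepsilon, \tag{3.2}
$$
and $[Q_N]_{i,j}=0$ otherwise.

**Lemma 3.1.** *We have $H_N=Q_N+R_N+S_N$, where $\operatorname{rank}R_N\le3\varepsilon N+3$, $\|S_N\|_F^2=o(N)$ and $\|Q_N\|_F^2=O(N)$.*

*Proof.* Let $R_N$ contain the entries of $H_N$ outside the range in (3.2). Inside this range, for large $N$, the angular cells lie in a fixed compact subset of $(0,\pi)$, and their lengths tend to zero uniformly. On this subset, Darboux's formula [10, Theorem 8.21.8] gives
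$$
P_{j-1}^{(\alpha+1,\beta+1)}(\cos\theta)\,\omega(\cos\theta)=j^{-1/2}A(\theta)\cos(j\theta+\phi(\theta))+O(j^{-3/2}).
$$
The entry $[H_N]_{i,j}$ is the mean of this function over the angular cell with weight $\sin\theta$. Freezing $A$, $\phi$ and $\sin$ at $\tau_i$ produces a uniform error $o(N^{-1/2})$. The mean of the remaining cosine gives (3.2), which is $O(N^{-1/2})$. ∎

## 4. The Gram sequence

We use the following facts from [11]. A family $\{B_{N,m}\}$ converges a.c.s. to $\{A_N\}$ if, for each $m$ and all large $N$, the difference is the sum of a matrix of rank at most $c_mN$ and a matrix of norm at most $c_m$, where $c_m\to0$. A sufficient condition is
$$
\lim_m\limsup_NN^{-1}\|A_N-B_{N,m}\|_F^2=0 .
$$

- Convergence a.c.s. is preserved by transposition, and by products whenever the limits are sparsely unbounded. GLT sequences, and sequences with $\|A_N\|_F^2=O(N)$, are sparsely unbounded.
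- GLT sequences form an algebra. It contains $\operatorname{diag}(f(i/N))$ for continuous $f$, with symbol $f(y)$, and the lower shift $Z_N$, with symbol $e^{\mathrm i\theta}$. It is closed under transposition of real matrices, and under inversion when the symbol is nonzero almost everywhere.
- If GLT sequences converge a.c.s. and their symbols converge in measure, then the limit is GLT with the limit symbol.
- The relation $\sim_{\rm GLT}$ implies $\sim_\sigma$.

Let $\kappa_\varepsilon$ be given by (2.2) with the sum restricted to $\varepsilon q(y)<|\theta+2k\pi|<q(y)$, and set $\kappa_\varepsilon=0$ for $y\notin[\varepsilon,1-\varepsilon]$.

**Proposition 4.1.** *We have $\{Q_NQ_N^\top\}\sim_{\rm GLT}\kappa_\varepsilon$.*

*Proof.* Choose $\delta>0$ such that $\{q=\delta\}$ is a null set. This excludes only countably many values. Let $Q_{N,\delta}$ be obtained from $Q_N$ by replacing the rows with $d_i<\delta$ by zero, and put $G=Q_{N,\delta}Q_{N,\delta}^\top$.

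*Step 1: the entries of $G$.* For two retained rows $i,k$ in the range of (3.2),
$$
G_{i,k}=\frac{A(\tau_i)A(\tau_k)}{2N}\sum_\pm\sum_{\varepsilon N\le j\le N}f_{ik}\Big(\frac jN\Big)\cos\big(j(\tau_i\pm\tau_k)+\phi(\tau_i)\pm\phi(\tau_k)\big),
$$
where $f_{ik}(\eta)=\eta^{-1}\chi(\eta d_i/2)\chi(\eta d_k/2)$. Since $|\chi|\le1$ and $|t\chi'(t)|\le2$, both $f_{ik}$ and $f_{ik}'$ are bounded on $[\varepsilon,1]$, whatever the size of $d_i$ and $d_k$.

Also, $\tau_i+\tau_k$ stays away from $0$ and $2\pi$. Summation by parts therefore shows that the term with the plus sign is $O(1/N)$, and that
$$
|G_{i,k}|\le\frac C{1+N|\tau_i-\tau_k|}. \tag{4.1}
$$
By (3.1), for almost every $y$, with $i=\lceil Ny\rceil$, the entry $G_{i,i-r}$ converges to
$$
c_r(y)=\mathbf 1_{\{\varepsilon<y<1-\varepsilon,\ q(y)>\delta\}}\,\frac{A(\vartheta(y))^2}2\int_\varepsilon^1\chi\Big(\frac{\eta q(y)}2\Big)^2\cos(r\eta q(y))\,\frac{d\eta}\eta .
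$$
The substitution $t=\pm\eta q(y)$ shows that $c_r(y)$ is the $r$-th Fourier coefficient in $\theta$ of the bounded function $\kappa_\varepsilon\mathbf 1_{\{q>\delta\}}$.

*Step 2: the symbol of $G$.* By (4.1), the convergence to $c_r$ also holds in $L^2(0,1)$. Approximating $c_r$ in $L^2$ by continuous functions, we see that $\operatorname{diag}_i(G_{i,i-r})$ is GLT with symbol $c_r$. Here entries with an index out of range are taken to be zero. Hence the part of $G$ with $|i-k|\le R$ is GLT with symbol $\sum_{|r|\le R}c_r(y)e^{\mathrm ir\theta}$.

The points $N\tau_k$ of the retained rows are $\delta$-separated. Therefore (4.1) gives
$$
\sum_{k:\,|k-i|>R}G_{i,k}^2\le\frac{C_\delta}{1+N\min_{|k-i|>R}|\tau_i-\tau_k|}.
$$
Take $i=\lceil Ny\rceil$, with $y$ as in (3.1). If $q(y)<\delta$, the left side is eventually zero. If $q(y)>\delta$, the denominator tends to $1+(R+1)q(y)$. Integration in $y$ and the reverse Fatou lemma give
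$$
\limsup_N\frac1N\sum_{|i-k|>R}G_{i,k}^2\le\frac{C_\delta}{1+R\delta}.
$$
Letting $R\to\infty$, we obtain $\{G\}\sim_{\rm GLT}\kappa_\varepsilon\mathbf 1_{\{q>\delta\}}$.

*Step 3: the short cells.* The rows of $Y=Q_N-Q_{N,\delta}$ have uniformly bounded norms. For almost every $y$ and large $N$, the rows $i=\lceil Ny\rceil$ and $i-1$ of $Y$ are either both zero, or both given by (3.2) with $d_i,d_{i-1}<\delta$.

In the second case $|\tau_i-\tau_{i-1}|<\delta/N$. The two rows then differ entrywise by at most $C\delta N^{-1/2}$, with $C$ independent of $\delta$. Thus
$$
\limsup_NN^{-1}\|(I-Z_N)Y\|_F^2\le C\delta^2,
$$
and $(I-Z_N)Y\to0$ a.c.s. as $\delta\to0$.

The sequence $(I-Z_N)^{-1}$ is GLT, so it is sparsely unbounded. Hence $Y\to0$ a.c.s., and consequently $G\to Q_NQ_N^\top$ a.c.s. Finally, $\kappa_\varepsilon\mathbf 1_{\{q>\delta\}}\to\kappa_\varepsilon$ pointwise, since $\kappa_\varepsilon=0$ where $q=0$. ∎

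*Proof of Theorem 2.1(i).* By Lemma 3.1, $H_NH_N^\top-Q_NQ_N^\top$ is the sum of a matrix of rank at most $6\varepsilon N+6$ and a matrix of trace norm at most
$$
2\|Q_N\|_F\|S_N\|_F+\|S_N\|_F^2=o(N).
$$
Hence $Q_NQ_N^\top\to H_NH_N^\top$ a.c.s. as $\varepsilon\to0$. Since $\kappa_\varepsilon\to\kappa$ almost everywhere, the GLT relation follows. Testing it against $F(\sqrt{|\cdot|})$ gives $\{H_N\}\sim_\sigma\sqrt\kappa$. ∎

## 5. The extremal problem

We need three classical facts [12].

- Energies and potentials are lower semicontinuous under weak convergence of measures.
- The energy is strictly convex on probability measures of finite energy.
- The maximum principle holds: $\sup U^\mu=\sup_{\operatorname{supp}\mu}U^\mu$.

It is convenient to use the nonnegative kernels
$$
L(x,y)=\log\frac2{|x-y|},\qquad L_T=\min\{L,T\},\qquad x,y\in[-1,1].
$$

We also note that, for every $\mu$,
$$
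\inf_{[-1,1]}U^\mu=\inf_J\frac1{|J|}\int_JU^\mu\,dx, \tag{5.1}
$$
where $J$ ranges over the nondegenerate subintervals of $[-1,1]$. Indeed, the mean of $L(\cdot,y)$ over $[x-r,x+r]\cap[-1,1]$ is at most $L(x,y)+C$, and it tends to $L(x,y)$ as $r\to0$. Dominated convergence applies at each $x$ with $U^\mu(x)<\infty$.

**Lemma 5.1.** *The function $E$ is convex and nondecreasing, and the minimizer in (2.3) exists and is unique when $E(t)<\infty$. We have $\Lambda(t)=0$ if and only if $t\le\rho$. If $g'>0$ almost everywhere, or if $I(\nu)<\infty$, then $t_*=1$.*

*Proof.* A probability measure $\mu$ belongs to $\mathcal M_t$ exactly when some measure $\lambda$ of mass $t$ satisfies $\lambda\le\mu$ and $\lambda\le\nu$. Thus the sets $\mathcal M_t$ are weakly compact and decrease with $t$, and
$$
(1-s)\mathcal M_t+s\mathcal M_{t'}\subset\mathcal M_{(1-s)t+st'}\qquad(0\le s\le1).
$$
The first assertions follow from lower semicontinuity and strict convexity.

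Pulled back by $g$, the measure $\nu$ becomes $dy$, and the absolutely continuous part of $\gamma$ becomes $\pi^{-1}q\,dy$. Hence $|\gamma\wedge\nu|=\rho$, and $\nu_t=\gamma$ exactly when $t\le\rho$. If a probability measure $\mu$ has constant potential on $[-1,1]$, then $I(\mu)=\int U^\mu d\gamma=\log2$, so $\mu=\gamma$. This proves the assertion on $\Lambda$.

If $q>0$ almost everywhere, the measures $\lambda_n=\nu\wedge n\gamma$ have finite energy and $|\lambda_n|\to1$. The competitors $\lambda_n+(1-|\lambda_n|)\gamma$ then show that $t_*=1$. If $I(\nu)<\infty$, then $E(1)<\infty$. ∎

**Lemma 5.2.** *On $(0,t_*)$, the function $E$ is continuously differentiable and $E'=2\Lambda$. If $t_*=1$, then $\liminf_{t\uparrow1}\Lambda(t)\ge\Lambda(1)$.*

*Proof.* Fix $t\in(0,t_*)$, and put $\mu=\nu_t$, $a=\inf U^\mu$ and $b=\sup U^\mu$. For probability measures $\pi_1,\pi_2$ of finite energy,
$$
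I\big(\mu+s(\pi_1-\pi_2)\big)=I(\mu)+2s\int U^\mu\,d(\pi_1-\pi_2)+O(s^2). \tag{5.2}
$$

Let $a'>a$ and $b'<b$. By (5.1), there is a normalized Lebesgue measure $\pi_1$ on an interval with $\int U^\mu d\pi_1<a'$. The set $\{U^\mu>b'\}$ is open and, by the maximum principle, meets $\operatorname{supp}\mu$. Let $\pi_2$ be the normalized restriction of $\mu$ to this set.

For small $s>0$ we have $\mu+s(\pi_1-\pi_2)\in\mathcal M_{t-s}$. So (5.2) gives $E'_-(t)\ge2(b'-a')$. Hence $b<\infty$ and
$$
E'_-(t)\ge2(b-a).
$$

We now bound the right derivative. If $|\mu\wedge\nu|>t$, then $E'_+(t)=0$. Otherwise choose $t'\in(t,t_*)$. The measure $\big((\nu_{t'}\wedge\nu)-\mu\big)_+$ has finite energy and is at most $(\nu-\mu)_+$. It is nonzero, because $|\nu_{t'}\wedge\nu|>|\mu\wedge\nu|$. Let $\pi_1$ be its normalization, and let $\pi_2$ be the normalization of $(\mu-\nu)_+$.

For small $s>0$, both $\nu$ and $\mu+s(\pi_1-\pi_2)$ dominate $(\mu\wedge\nu)+s\pi_1$. Thus $\mu+s(\pi_1-\pi_2)\in\mathcal M_{t+s}$, and (5.2) gives
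$$
E'_+(t)\le2(b-a).
$$
Convexity implies $E'_-\le E'_+$, so $E'(t)=2(b-a)$. A differentiable convex function has a continuous derivative.

Finally, suppose that $t_*=1$. Then $\nu_t\to\nu$ as $t\uparrow1$, and lower semicontinuity gives $\liminf_t\sup U^{\nu_t}\ge\sup U^\nu$. Lebesgue measure on an interval $J$ has a continuous potential, so $\int_JU^{\nu_t}dx\to\int_JU^\nu dx$. By (5.1), $\limsup_t\inf U^{\nu_t}\le\inf U^\nu$. ∎

## 6. Products of singular values

Let $m_i$ be the probability measure on $s_i$ proportional to $\omega\,dx$. Jacobi weights are doubling, and therefore [13]
$$
m_i(J)\ge c\,(|J|/h_i)^C\quad\text{for every interval }J\subset s_i. \tag{6.1}
$$
Put $p_0=1$ and $p_n=\sqrt2\,T_n$ for $n\ge1$, where $T_n$ is the Chebyshev polynomial. Then
$$
H_N=W_NV_NB_N,\qquad [V_N]_{i,j}=\int p_{j-1}\,dm_i,\qquad W_N=\operatorname{diag}(w_i),\qquad w_i=\frac1{h_i}\int_{s_i}\omega\,dx, \tag{6.2}
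$$
where $B_N$ converts Jacobi coefficients into Chebyshev coefficients.

In both bases, the $n$-th polynomial has uniform norm at most a power of $n+2$, and weighted $L^2$ norm at least $c(n+1)^{-1/2}$ [10]. Hence both coefficient norms are equivalent to the uniform norm up to powers of $N$. In particular,
$$
\|B_N^{\pm1}\|\le N^C\qquad(N\ge2). \tag{6.3}
$$

Write $v(z)=(p_0(z),\dots,p_{N-1}(z))$, and let $\Delta$ denote the Vandermonde product. For $S=\{i_1<\dots<i_k\}$ and $z\in\mathbb C^{N-k}$, let $D(S,z)$ be the determinant whose rows are the rows $S$ of $V_N$, followed by $v(z_1),\dots,v(z_{N-k})$. By multilinearity,
$$
D(S,z)=\Gamma_N\int\Delta(\xi_1,\dots,\xi_k,z_1,\dots,z_{N-k})\prod_{r=1}^kdm_{i_r}(\xi_r). \tag{6.4}
$$
Here $\Gamma_N$ is the product of the leading coefficients of $p_0,\dots,p_{N-1}$, so
$$
\log\Gamma_N=\frac{N^2}2\log2+O(N).
$$

The next lemma selects cells that represent a given part of $\nu$.

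**Lemma 6.1.** *Let $\lambda\le\nu$ have mass $t>0$ and finite energy. Let $k\le tN$ with $k/N\to t$. There are indices $i_1<\dots<i_k$ and points $a_r\in s_{i_r}$ such that $N^{-1}\sum_r\delta_{a_r}\to\lambda$ weakly and*
$$
\log\Delta(\xi_1,\dots,\xi_k)\ge-\frac{N^2}2I(\lambda)-o(N^2),
$$
*uniformly for $\xi_r$ in the middle third of $s_{i_r}$.*

*Proof.* Let $a_0=-1$, and let $a_r$ be the least point with $\lambda([-1,a_r])=r/N$. The weak convergence is immediate. Put $J_r=[a_{r-1},a_r]$, and define $i_r$ by $a_r\in(x_{i_r-1},x_{i_r}]$.

We have $\nu(J_{r+1})\ge1/N$, whereas every compact subinterval of $(x_{i-1},x_i]$ has $\nu$-measure less than $1/N$. Hence the indices $i_r$ increase strictly. Whenever the terms are defined, it follows that
$$
a_{r-1}\le\xi_r\le a_{r+1},\qquad \xi_{r+1}-\xi_r\ge\tfrac13(x_{i_{r+1}}-x_{i_r-1})\ge\tfrac13|J_{r+1}| .
$$
Set $\mathcal L_{r,r'}=N^2\iint_{J_r\times J_{r'}}L\,d\lambda\,d\lambda$, which is the mean of $L$ over this rectangle. Then
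$$
L(\xi_r,\xi_{r'})\le\begin{cases}\mathcal L_{r+2,\,r'-1},&r'\ge r+3,\\ \mathcal L_{r+1,\,r+1}+\log3,&r'\in\{r+1,r+2\}.\end{cases}
$$
The union of the squares $J_r\times J_r$ has $\lambda\otimes\lambda$-measure at most $1/N$, and $L$ is integrable. So $\sum_r\mathcal L_{r,r}=o(N^2)$, and
$$
\sum_{r<r'}L(\xi_r,\xi_{r'})\le\frac{N^2}2\big(I(\lambda)+t^2\log2\big)+o(N^2).
$$
Subtracting this from $\binom k2\log2$ proves the lemma. ∎

For $0<t<1$, let $k(t)$ be the largest integer $k\le tN$ for which $N-k$ is even. Put
$$
F_N(t)=-\frac2{N^2}\sum_{j\le k(t)}\log\sigma_j(V_N).
$$

**Proposition 6.2.** *For $t\in(0,1)\setminus\{t_*\}$, we have $F_N(t)\to E(t)$.*

*Proof.* Write $k=k(t)$.

*Step 1: $\liminf F_N(t)\ge E(t)$.* Let $\zeta_1,\dots,\zeta_N$ be the zeros of $T_N$. The matrix $\Omega$ with rows $N^{-1/2}v(\zeta_l)$ is orthogonal. The product $\sigma_1\cdots\sigma_k$ is the norm of the $k$-th compound matrix of $V_N\Omega^\top$. It is therefore at most $2^N$ times the largest modulus of a $k\times k$ minor of $V_N\Omega^\top$.

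Consider the minor with row set $S$ and column set $K$. Append the rows of $\Omega$ indexed by the complement of $K$ to the rows $S$ of $V_N$, and multiply by $\Omega^\top$. This shows that the minor has modulus $N^{-(N-k)/2}|D(S,(\zeta_l)_{l\notin K})|$. By (6.4),
$$
\sigma_1(V_N)\cdots\sigma_k(V_N)\le2^N\Gamma_N|\Delta(y_1,\dots,y_N)|
$$
for some points $y_r\in[-1,1]$, of which the first $k$ are chosen from $k$ distinct cells.

Pass to a subsequence realizing the lower limit, along which
$$
\frac1N\sum_{r\le N}\delta_{y_r}\to\mu,\qquad\frac1N\sum_{r\le k}\delta_{y_r}\to\lambda .
$$
Then $|\lambda|=t$ and $\lambda\le\mu$. Also $\lambda\le\nu$, because the normalized counting measure of one point from each cell converges to $\nu$. Hence $\mu\in\mathcal M_t$.

For every $T$,
$$
\liminf\frac1{N^2}\sum_{r\ne r'}L(y_r,y_{r'})\ge\iint L_T\,d\mu\,d\mu .
$$
Letting $T\to\infty$ gives $\liminf F_N(t)\ge I(\mu)-\log2\ge E(t)$. This settles the case $t>t_*$.

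*Step 2: $\limsup F_N(t)\le E(t)$ for $t<t_*$.* Write $\nu_t=\lambda+\lambda'$ with positive measures such that $\lambda\le\nu$ and $|\lambda|=t$. Both have finite energy. Take $S=\{i_r\}$ and the points $a_r$ from Lemma 6.1.

Real auxiliary points could cause cancellation in (6.4), so we use conjugate pairs. Fix $\epsilon>0$, put $n=(N-k)/2$, and let $z$ consist of the points $b_l\pm\mathrm i\epsilon$, with $b_1,\dots,b_n\in[-1,1]$ to be chosen. The integrand in (6.4) equals
$$
\Delta(z)\,\Delta(\xi)\prod_{r,l}|\xi_r-b_l-\mathrm i\epsilon|^2 .
$$
Since $\Delta(\xi)\ge0$, it has constant argument. We can therefore bound $|D(S,z)|$ from below by restricting each $\xi_r$ to the middle third of its cell. By (6.1), this region has measure at least $c^k$.

We also have
$$
|\Delta(z)|\ge(2\epsilon)^n\prod_{l<l'}|b_l-b_{l'}|^4 .
$$
Replacing $\xi_r$ by $a_r$ changes $\log|\xi_r-b_l-\mathrm i\epsilon|$ by at most $\epsilon^{-1}\max_ih_i=o(1)$. Hence Lemma 6.1 gives, uniformly in $b$,
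$$
\log|D(S,z)|\ge\frac{N^2}2\big(\log2-I(\lambda)\big)+\Phi(b)-o(N^2),
$$
where
$$
\Phi(b)=4\sum_{l<l'}\log|b_l-b_{l'}|+2\sum_{r,l}\log|a_r-b_l-\mathrm i\epsilon| .
$$
If the $b_l$ are independent with law $\lambda'/(1-t)$, the mean of $\Phi$ is
$$
-\frac{N^2}2I(\lambda')+N^2\iint\log|x-b-\mathrm i\epsilon|\,d\lambda(x)\,d\lambda'(b)+o(N^2).
$$
The double integral is at least $-\int U^\lambda d\lambda'$. Choosing $b$ so that $\Phi(b)$ is at least its mean, we obtain
$$
\log|D(S,z)|\ge\frac{N^2}2\big(\log2-I(\lambda+\lambda')\big)-o(N^2)=-\frac{N^2}2E(t)-o(N^2). \tag{6.5}
$$

On the other hand, the formula $T_j\big((\zeta+\zeta^{-1})/2\big)=(\zeta^j+\zeta^{-j})/2$ shows that $\|v(b\pm\mathrm i\epsilon)\|\le\sqrt{2N}\,R_\epsilon^N$ for $b\in[-1,1]$, where $R_\epsilon\downarrow1$ as $\epsilon\to0$. The rows $S$ of $V_N$ span a volume at most $\sigma_1\cdots\sigma_k$. By Hadamard's inequality,
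$$
|D(S,z)|\le\sigma_1(V_N)\cdots\sigma_k(V_N)\,\big(\sqrt{2N}R_\epsilon^N\big)^{N-k}.
$$
Together with (6.5), this gives $\limsup F_N(t)\le E(t)+2\log R_\epsilon$. Now let $\epsilon\to0$. ∎

**Corollary 6.3.** *Formula (2.4) holds for $t\in(0,1)\setminus\{t_*\}$.*

*Proof.* We first prove it for $V_N$. Let $t<t_1<t_2<t_*$. Since the singular values decrease, for large $N$ we have
$$
-\frac2N\log\sigma_{k_N}(V_N)\le\frac{N\big(F_N(t_2)-F_N(t_1)\big)}{k(t_2)-k(t_1)}\longrightarrow\frac{E(t_2)-E(t_1)}{t_2-t_1}.
$$
For $0<t_1<t_2<t<t_*$, the reverse inequality holds. Letting $t_1,t_2\to t$ and using Lemma 5.2, we get the limit $E'(t)=2\Lambda(t)$.

If $t>t_*$, choose $t_1\in(t_*,t)$. For large $N$,
$$
-\frac2N\log\sigma_{k_N}(V_N)\ge\frac{N}{k(t_1)}F_N(t_1)\to\infty .
$$

To pass to $H_N$, fix a small $\varepsilon>0$ and replace $w_i$ by $1$ whenever $i/N\notin[\varepsilon,1-\varepsilon]$. The resulting diagonal matrix and its inverse are bounded. For large $N$, the change has rank at most $d=\lceil3\varepsilon N\rceil$. By (6.2), (6.3) and interlacing,
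$$
N^{-C}\sigma_{k_N+d}(V_N)\le\sigma_{k_N}(H_N)\le N^C\sigma_{k_N-d}(V_N).
$$
Let $N\to\infty$ and then $\varepsilon\to0$. The claim follows because $\Lambda$ is continuous on $(0,t_*)$ and infinite on $(t_*,1)$. ∎

## 7. The smallest singular value

In this section we put
$$
u(x)=\int L(x,y)\,d\nu(y)=U^\nu(x)+\log2,\qquad u_T(x)=\int L_T(x,y)\,d\nu(y),
$$
and $u_-=\min u$, $u_+=\sup u$ on $[-1,1]$. The contribution of one cell is
$$
e_j(x)=N\int_{s_j}L(x,y)\,d\nu(y),\qquad\text{so that}\quad\sum_je_j=Nu .
$$

Suppose that $g^{-1}$ is Hölder continuous with exponent $\delta$. Then $\nu(J)\le C|J|^\delta$ for all intervals $J$, so $0\le u-u_T\le Ce^{-\delta T}$. In particular, $u$ is continuous. With $T=\delta^{-1}\log N$, we obtain
$$
0\le u-u_T\le C/N,\qquad 0\le e_j\le T+C=O(\log N). \tag{7.1}
$$

**Proposition 7.1.** *If $U^\nu$ is bounded, then $\log\|V_N^{-1}\|\le N\operatorname{osc}U^\nu+o(N)$. If $g^{-1}$ is Hölder continuous, then $\log\|V_N^{-1}\|=N\operatorname{osc}U^\nu+O(\log N)$.*

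*Proof.* Let $\ell_i$ be the polynomial of degree less than $N$ with $\int\ell_i\,dm_j=\delta_{ij}$. Its coefficients form the $i$-th column of $V_N^{-1}$. Hence $\|V_N^{-1}\|$ and $\max_i\|\ell_i\|_\infty$ agree up to a power of $N$.

For each $j\ne i$, the polynomial $\ell_i$ has a zero $\xi_j$ in the interior of $s_j$, and these are all its zeros. It is therefore positive on $s_i$, and
$$
|\ell_i(x)|=\frac{e^{-\Pi_i(x)}}{\int e^{-\Pi_i}\,dm_i},\qquad\Pi_i(x)=\sum_{j\ne i}L(x,\xi_j). \tag{7.2}
$$
The function $L_T(x,\cdot)$ takes values in $[0,T]$ and has total variation at most $2T$. Comparing cell by cell gives
$$
\Big|\sum_{j\ne i}L_T(x,\xi_j)-Nu_T(x)\Big|\le3T. \tag{7.3}
$$

*Step 1: the numerator.* By (7.3), $\Pi_i\ge Nu_T-3T$. The continuous functions $u_T$ increase to $u$, so $\min u_T\uparrow u_-$ by compactness. Thus $\Pi_i\ge Nu_--o(N)$ on $[-1,1]$. In the Hölder case, (7.1) improves the error to $O(\log N)$.

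*Step 2: the denominator.* We first show that $\xi_j$ is not too close to the endpoints of $s_j$. The polynomial $\ell_i(x)/(x-\xi_j)$ has constant sign on $s_j$. Normalize it to a polynomial $P\ge0$ with $\max_{s_j}P=1$. The condition $\int\ell_i\,dm_j=0$ says that $\xi_j$ is the barycenter of $P\,dm_j$.

By Markov's inequality, $P\ge1/2$ on a subinterval of $s_j$ of length $h_j/(4N^2)$. Applying (6.1) to the middle third of this subinterval, we find that $\xi_j$ is at distance at least $N^{-C}h_j$ from both endpoints of $s_j$. Consequently $|x-\xi_j|\ge N^{-C}|x-y|$ for $x\in s_i$ and $y\in s_j$. This gives
$$
L(x,\xi_j)\le e_j(x)+C\log N,\qquad x\in s_i,\quad j\ne i .
$$
For $j\ge i+2$ we also have $L(x,\xi_j)\le e_{j-1}(x)$, and symmetrically for $j\le i-2$.

Use the first bound for $|j-i|\le K$ and the second for the remaining indices. With $e_j=0$ for indices out of range, we obtain
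$$
\Pi_i(x)\le Nu(x)+e_{i-K}(x)+e_{i+K}(x)+CK\log N,\qquad x\in s_i .
$$
On each side of $i$, the numbers $e_j(x)$ decrease as $|j-i|$ grows. Hence $e_{i\pm K}(x)\le Nu_+/K$. Taking $K=\lceil\sqrt N\rceil$ gives $\Pi_i\le Nu_++o(N)$ on $s_i$. In the Hölder case, $K=1$ and (7.1) give the error $O(\log N)$.

Since $u_+-u_-=\operatorname{osc}U^\nu$, formula (7.2) proves both upper bounds.

*Step 3: the lower bound in the Hölder case.* Let $u$ attain its maximum at $x^+\in s_l$, and let $J$ be the union of $s_l$ and its neighbors. The function
$$
\psi(x)=\int_{[-1,1]\setminus J}L(x,y)\,d\nu(y)
$$
is convex on $J$, and $0\le u-\psi=O(N^{-1}\log N)$ by (7.1).

There is a neighbor $s_i$ of $s_l$ on which $\psi\ge\psi(x^+)$. For $1<l<N$, this follows from convexity. For $l=1$ or $l=N$, it follows because $\psi$ is increasing or decreasing on $J$, respectively. By (7.1) and (7.3),
$$
\Pi_i\ge Nu_+-O(\log N)\quad\text{on }s_i. \tag{7.4}
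$$

Next, let $u(x^-)=u_-$ and $T=\delta^{-1}\log N$. A subinterval of $[-1,1]$ of length $e^{-T}/N$ containing $x^-$ has a point $x$ at distance at least $e^{-T}/(2N^2)$ from all zeros of $\ell_i$. The function $u_T$ is Lipschitz with constant $e^T$, so (7.1) gives $u(x)\le u_-+C/N$.

For $T'=T+\log(4N^2)$, we have $L(x,\xi_j)=L_{T'}(x,\xi_j)$ for all $j\ne i$. By (7.3),
$$
\Pi_i(x)\le Nu_-+O(\log N).
$$
Inserting this estimate and (7.4) into (7.2) gives $\log|\ell_i(x)|\ge N(u_+-u_-)-O(\log N)$. ∎

*Proof of Theorem 2.1(ii) and (iii).* Lemma 5.1 identifies the set where $\Lambda>0$, and Corollary 6.3 proves (2.4) for $t<1$.

Let $k_N/N\to1$. Compare $\sigma_{k_N}$ with $\sigma_{\lceil tN\rceil}$ for $t<1$. If $t_*=1$, let $t\uparrow1$ and use Lemma 5.2. If $t_*<1$, take $t\in(t_*,1)$. In both cases,
$$
\limsup\frac1N\log\sigma_{k_N}(H_N)\le-\operatorname{osc}U^\nu. \tag{7.5}
$$
The first column of $H_N$ gives $\sigma_1(H_N)\ge c\sqrt N$. If $U^\nu$ is unbounded, these two facts finish the proof.

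Assume now that $U^\nu$ is bounded, so that $t_*=1$. Integrability of $L(1,\cdot)$ with respect to $\nu$ gives
$$
\log(2/h_N)\le e_N(1)=o(N),
$$
and similarly $\log(2/h_1)=o(N)$. The other cells are at distance at least $\min\{h_1,h_N\}$ from $\pm1$. On the two end cells, $w_1\asymp h_1^\beta$ and $w_N\asymp h_N^\alpha$. Therefore $\max_i|\log w_i|=o(N)$. In the Hölder case, this maximum is $O(\log N)$ by (7.1).

Since $\|V_N\|\le\sqrt2N$, relations (6.2) and (6.3) yield
$$
\log\sigma_1(H_N)=o(N),\qquad-\log\sigma_N(H_N)=\log\|V_N^{-1}\|+o(N),
$$
with errors $O(\log N)$ in the Hölder case. Proposition 7.1 and (7.5) now give (2.4) at $t=1$, as well as (iii).

It remains to prove the continuity of $\Lambda$ at the endpoints, and (2.5). The ordering of the singular values gives $\Lambda(t)\le\Lambda(1)$, so $\Lambda$ is continuous at $1$ by Lemma 5.2. The competitor $(1-t)\gamma+t\nu$ gives $E(t)\le t^2(I(\nu)-\log2)$. Hence $2\Lambda(t)\le E(2t)/t\to0$ as $t\to0$.

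Thus the nondecreasing functions
$$
t\mapsto-\frac1N\log\sigma_{\max\{1,\lceil tN\rceil\}}(H_N)
$$
converge pointwise on $[0,1]$ to the continuous function $\Lambda$. Such convergence is uniform, which proves (2.5). ∎

## 8. Interpretation and examples

We apply Theorem 2.1 to the non-cosine meshes considered in [1]. Each has a Hölder continuous inverse, so (2.5) and (2.6) hold for all $\alpha,\beta>-1$.

**The uniform mesh.** For $g(y)=2y-1$, the potential is
$$
U_0(x)=1-\tfrac12\big[(1+x)\log(1+x)+(1-x)\log(1-x)\big].
$$
Its oscillation is $\log2$, so $\operatorname{cond}(H_N)=2^NN^{O(1)}$. By [1], $\mu_0\approx0.2105$. Corollary 2.2 shows that this is exactly the proportion of exponentially small singular values.

**The quadratic mesh.** For $g(y)=2y^2-1$, factoring $x^2-y^2$ gives $U^\nu(2x^2-1)=2U_0(x)-\log2$. Hence $\operatorname{cond}(H_N)=4^NN^{O(1)}$.

**The exponential mesh.** For $g(y)=-1+2(e^y-1)/(e-1)$, the function $-U^\nu(g(y))$ equals, up to an additive constant,
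$$
f(y)=\int_0^1\log|e^y-e^s|\,ds,\qquad f'(y)=\frac12+\log\frac{\sinh(y/2)}{\sinh((1-y)/2)} .
$$
The minimum of $f$ is at $y_0=\log\frac{2e}{e+1}$, and its maximum is at $1$. Hence $\operatorname{cond}(H_N)=a^NN^{O(1)}$, with $a=e^{f(1)-f(y_0)}\approx2.67$.

For the last two meshes and $\alpha=\beta=2$, least squares fits of the form $Ca^N$ in [1] gave the bases $3.9274$ and $2.0005$. These differ from the asymptotic bases $4$ and approximately $2.67$. A fit of that form over a finite range absorbs the algebraic factor allowed by (2.6).

**Remark 8.1.** The value $+\infty$ in Theorem 2.1(iii) occurs even for smooth meshes. For $g(y)=-1+2e^{1-1/y}$, extended by $g(0)=-1$, we have $U^\nu(-1)=\infty$. The condition number then grows faster than every exponential.

## 9. Conclusions

For every continuous strictly increasing mesh function, the singular values of $H_N$ split at the normalized index $\rho=1-\mu_0$. Before this index, they are distributed according to the positive part of the symbol of [1]. After it, they decay at least exponentially, with rate $\Lambda(t)$, apart from the possible exceptional index $t_*<1$. At $t=1$, this gives the growth rate of the condition number and proves the dichotomy between exponential and algebraic conditioning suggested in [1].

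We have characterized $\Lambda$ variationally, and have not computed it in closed form for $\rho<t<1$. We have also not determined the exact power of $N$ in (2.6). In particular, the exact algebraic order for the cosine mesh, as a function of $\alpha$ and $\beta$, remains open.
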